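\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DPCS}{\mathtt{DPCS}}

\begin{document}

\title{Differentially Private Frequency Estimation by Sampling: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Random sampling can protect the users behind a histogram even when no noise is added. The main privacy theorem of Yang, Tjuawinata, Lam, Zhu and Zhao (arXiv:2104.05974) specifies how many users must hold each item for sampling at rate $p=1-e^{-\epsilon}$ to be $(\epsilon,\delta)$-differentially private. That theorem cannot be proved as stated: we give a counterexample for every domain size $N\geq 2$. We prove a corrected theorem instead. If each item has at least $m$ holders, one may take $\delta=2p\,e^{-mp(1-p)/5}$, and one cannot in general go below $p\,e^{-5mp(1-p)}$. The proof is one averaging identity followed by one exponential moment. It uses no binomial coefficient, likelihood ratio or quoted tail bound, and it treats the addition, removal and change of a record together. The original statement follows, with its own constants, when $\delta$ or $\epsilon$ is small in terms of $N$. It follows for all parameters once its threshold is multiplied by $2\pi N$, and a factor of order $N$ is unavoidable.
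\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{A}{service} provider that wants to know how popular its items are can count them in a random sample of its users. Such an estimate is cheap and unbiased, and its integer counts are easy to aggregate by secret sharing. Since the sample is random, it also gives each user some privacy.

Differential privacy (DP) \cite{DR} measures this protection by two parameters, $\epsilon$ and $\delta$. Sampling cannot protect the only holder of an item, because the item's appearance in the output gives that user away. The question is therefore how many holders each item needs. The main theorem of Yang \textit{et al.} \cite[Theorem 3.1]{Yang} proposes an answer for the sampling rate $p=1-e^{-\epsilon}$, and the privacy of their distributed protocols rests on it. Their threshold decreases as the number $N$ of items grows, towards a limit that does not depend on $\delta$.

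In this work, we look for a simple proof of that theorem. We do not prove it at its stated strength, because at that strength it is false. One user affects at most two counts, and the other counts are independent of these two, so additional items cannot help to hide the user. We turn this observation into counterexamples for every $N\geq 2$. We then prove that
\[
\frac{5}{p(1-p)}\ln\frac{2p}{\delta}
\]
holders per item always suffice, and that this is optimal up to the constants $5$ and $2$. Finally, we recover the original statement in explicit ranges of the parameters.

The closest earlier analyses \cite{LQS,BC} compute the ratio of two binomial probabilities for a single count, find the outputs where the ratio is too large, and bound the probability of those outputs. We avoid computing the output distribution. We sample once from the \emph{union} of the two neighbouring data sets. Conditioning on one record being left out gives back either data set, and we average over the choice of that record. This bounds $\delta$ through the positive part of a sum of independent variables, a form that we borrow from the analysis of shuffling by Balle \textit{et al.} \cite{BBGN}.

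Section~\ref{sec:pre} fixes the setting and states the original claim. Section~\ref{sec:sol} contains the results and their proofs, and Section~\ref{sec:num} gives numerical examples. Related work is discussed in Section~\ref{sec:rel}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Definition}
There are $n$ users and $N\geq2$ items $I_1,\dots,I_N$, and both numbers are public. A data set $D$ is a list of $n$ records from $\{\mathbf{0},\mathbf{e}_1,\dots,\mathbf{e}_N\}$. The unit vector $\mathbf{e}_j$ stands for a holder of $I_j$, and $\mathbf{0}$ stands for an absent user. For $\beta>0$, we call $D$ \emph{$\beta$-dense} if each item has at least $\beta n$ holders.

The centralized sampling mechanism $\DPCS$ of \cite{Yang} keeps each record independently with probability $p$, forms the sum $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$ of the kept records, and releases $\boldsymbol\tau/(pn)$. The scaling is public, so we regard $\boldsymbol\tau$ as the output and write $P_D$ for its distribution. Note that $P_D$ is unchanged if we reorder the records or append zero records. Throughout, $q=1-p$ and $x_+=\max(x,0)$.

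\subsection{Differential Privacy}
Two data sets are \emph{neighbours} if they differ in exactly one record. Since $\mathbf{0}$ is a record, this covers addition and removal as well as a change of item.

\begin{definition}[$(\epsilon,\delta)$-DP \cite{DR}]
The mechanism is $(\epsilon,\delta)$-DP on $\beta$-dense data if
\begin{equation}\label{eq:dp}
P_D(S)-e^{\epsilon}P_{D'}(S)\leq\delta
\end{equation}
for all $\beta$-dense neighbours $D,D'$ and all sets $S$ of outputs.
\end{definition}

One could also ask for \eqref{eq:dp} whenever just one of $D,D'$ is $\beta$-dense. Our upper bounds hold in that stronger sense, while our counterexamples use two $\beta$-dense data sets. Hence the choice affects none of our results.

\subsection{The Claimed Bound}
Put $\lambda=\beta n(e^{-\epsilon}-e^{-2\epsilon})$, which equals $\beta npq$ when $p=1-e^{-\epsilon}$, and put
\[
\Lambda(N,\delta)=\frac1{2\pi}\max\left\{\left(\frac{2\pi}{\delta}\right)^{\frac2{N+1}},\left(\frac1\delta\right)^{\frac2N}\right\}.
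\]
In this notation, the main theorem of Yang \textit{et al.} reads as follows.

\begin{claim}[{\cite[Theorem 3.1]{Yang}}]\label{claim}
Let $\epsilon,\delta>0$ and $p=1-e^{-\epsilon}$. If $\lambda\geq\Lambda(N,\delta)$, then $\DPCS$ is $(\epsilon,\delta)$-DP on $\beta$-dense data.
\end{claim}

Our comments concern the statements of the arXiv version. We have seen neither the supplementary material to which it defers the proofs nor the later journal version.

\section{Proposed Solution}\label{sec:sol}
We first prove the corrected guarantee and carry it over to the decentralized protocol. We then give a matching lower bound and compare both with Claim~\ref{claim}.

\subsection{General Sampling}

\noindent\textbf{Privacy analysis:}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta>0$ and $p=1-e^{-\epsilon}$. Then $\DPCS$ is $(\epsilon,\delta)$-DP on $\beta$-dense data whenever
\[
\delta\geq\min\{1,2p\}\,e^{-\lambda/5}.
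\]
In particular, it suffices that
\[
\beta\geq\frac{5\ln(1/\delta)}{n(e^{-\epsilon}-e^{-2\epsilon})}.
\]
\end{theorem}

\begin{proof}
Let $m=\lceil\beta n\rceil$, and let $D'$ arise from $D$ by replacing a record $a$ with $b\neq a$. Form $D^+$ by appending to $D$ one copy of $b$ and $m$ zero records. Up to order and zero records, deleting any $b$ from $D^+$ leaves $D$, and deleting any $a$ leaves $D'$. As $D$ or $D'$ is $\beta$-dense, we can mark $m$ copies of $a$ and $m$ copies of $b$ in $D^+$.

Sample $D^+$, and let $A$ be the event that the sum lies in $S$. Let $X_i$ and $Y_i$ indicate that the $i$-th marked copy of $a$ and of $b$, respectively, is \emph{left out}. These indicators are independent with mean $q=e^{-\epsilon}$. Conditioning on a record being left out is the same as deleting it, so
\begin{equation}\label{eq:key}
\E[Y_i\ind_A]=qP_D(S),\qquad \E[X_i\ind_A]=qP_{D'}(S).
\end{equation}
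Put $W_i=qY_i-X_i$, $T=\sum_{i=1}^m W_i$ and $\varphi=\E e^{W_1/2}$. Summing \eqref{eq:key} over $i$ gives
\begin{align}
mq^2\bigl(P_D(S)-e^\epsilon P_{D'}(S)\bigr)&=\E[T\ind_A]\notag\\
&\leq\sum_{i=1}^m\E\bigl[(W_i)_+e^{T/2}\bigr]\notag\\
&=m\cdot pq\cdot qe^{q/2}\cdot\varphi^{m-1}.\label{eq:chain}
\end{align}
The inequality holds pointwise: it is trivial if $T\leq0$, and otherwise $e^{T/2}>1$. The last line uses independence and the fact that the only positive value of $W_i$ is $q$, taken with probability $pq$.

It remains to bound $\varphi$. For $|x|\leq\frac12$, the exponential series gives
\begin{equation}\label{eq:taylor}
e^x\leq1+x+\frac{x^2}{2}\sum_{k\geq0}6^{-k}=1+x+\frac35x^2.
\end{equation}
Since $|W_1|\leq1$, $\E W_1=-pq$ and $\E W_1^2=q-q^3\leq2pq$, we get
\[
\varphi\leq1-\frac{pq}{2}+\frac{3pq}{10}\leq e^{-pq/5}.
\]
Hence \eqref{eq:chain} yields
\[
P_D(S)-e^\epsilon P_{D'}(S)\leq pe^{q/2+pq/5}\cdot e^{-\lambda/5}.
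\]
The first factor is at most $pe^q\leq1$, and also at most $pe^{11/20}<2p$.
\end{proof}

\textit{Discussion.} The domain size plays no part in the proof. The particular sampling rate matters little either. The same steps give the following replacement for \cite[Theorem 3.2]{Yang}, which concerns higher rates and is also false as stated (Section~\ref{sec:higher}).

\begin{theorem}\label{thm:general}
Let $\epsilon,\delta>0$, $z\geq0$ and $p=1-e^{-z-\epsilon}$. Then $\DPCS$ is $(\epsilon,\delta)$-DP on $\beta$-dense data whenever
\[
\beta\geq\frac{5(e^{z+\epsilon}-1)}{n(1-e^{-\epsilon})^2}\ln\frac{2p}{\delta}.
\]
\end{theorem}

\begin{proof}
Identity \eqref{eq:key} holds for every $p$, with $q=1-p$. Put $r=e^{-\epsilon}$ and $t=(1-r)/(2p)$, so that $0<t\leq\frac12$. Now take $W_i=rY_i-X_i$ and $\varphi=\E e^{tW_1}$. With $e^{tT}$ in place of $e^{T/2}$, the chain \eqref{eq:chain} becomes
\[
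mqr\bigl(P_D(S)-e^\epsilon P_{D'}(S)\bigr)\leq m\cdot pq\cdot re^{tr}\cdot\varphi^{m-1}.
\]
We have $\E W_1=-q(1-r)$. Since $1-r\leq p$, we also have $\E W_1^2=q((1-r)^2+2rp)\leq2pq$. So \eqref{eq:taylor} gives
\[
\varphi\leq1-tq(1-r)+\tfrac65t^2pq=1-\kappa,
\]
where $\kappa=q(1-r)^2/(5p)\leq\frac1{20}$. Therefore
\[
P_D(S)-e^\epsilon P_{D'}(S)\leq pe^{1/2+\kappa}e^{-\kappa m}\leq2pe^{-\kappa\beta n}.
\]
As $p/q=e^{z+\epsilon}-1$, the hypothesis says that this is at most $\delta$.
\end{proof}

\subsection{General Sampling (Decentralized)}
In the protocol $\mathtt{DPDS}$ of \cite{Yang}, each user keeps their record with probability $p$ and otherwise replaces it with $\mathbf{0}$. The result is split into $n$ uniform additive shares over a prime field with more than $n$ elements, one share for each user. The server receives from each user the sum of the shares that the user holds.

Given the sample, these $n$ messages are uniform subject to having sum $\boldsymbol\tau$. The server's view is thus a randomized function of $\boldsymbol\tau$ alone. Applying a fixed randomized function to the output preserves \eqref{eq:dp} \cite[Proposition 2.1]{DR}. Hence Theorems~\ref{thm:main} and~\ref{thm:general} also hold for $\mathtt{DPDS}$ against a server that colludes with no user.

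\subsection{Lower Bound}
Fix an integer $m\geq1$ and let $\beta=m/n$. Let $D$ have exactly $m+1$ holders of $I_1$, exactly $m$ holders of $I_2$, and at least $m$ holders of every other item. Obtain $D'$ by moving one user from $I_1$ to $I_2$. Both data sets are $\beta$-dense. Such a pair exists, with no zero records, for $n=Nm+1$, and also for every larger $n$ if $N\geq3$.

\begin{theorem}\label{thm:lower}
If this pair satisfies \eqref{eq:dp} for all $S$, then $\delta\geq p^{m+1}$. If moreover $p=1-e^{-\epsilon}$, then
\begin{equation}\label{eq:lower}
\delta\geq p\max\{p^m,q^{2m}\}\geq p\,e^{-5\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
The event $\{\tau_1=m+1\}$ has probability $p^{m+1}$ under $D$ and is impossible under $D'$. This proves the first assertion. Now let $q=e^{-\epsilon}$ and $S=\{\tau_1\geq1,\ \tau_2=0\}$. The left side of \eqref{eq:dp} equals
\[
(1-q^{m+1})q^m-q^{-1}(1-q^m)q^{m+1}=pq^{2m}.
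\]
For the last inequality in \eqref{eq:lower}, we use $\ln(1/x)\leq(1-x)/\sqrt x$ on $(0,1]$, which is $y\leq\sinh y$ with $x=e^{-2y}$. If $p\geq\frac25$, it gives $\ln(1/p)\leq pq\cdot p^{-3/2}\leq5pq$. Otherwise $q>\frac35$, and it gives $2\ln(1/q)\leq2pq\cdot q^{-3/2}\leq5pq$.
\end{proof}

For these $n$ and $\beta$, and $p=1-e^{-\epsilon}$, the least valid $\delta$ therefore lies between $pe^{-5\lambda}$ and $2pe^{-\lambda/5}$, whatever the values of $\epsilon$ and $N$.

\subsection{Comparison against the Claimed Bound}

\begin{corollary}\label{cor:false}
Claim~\ref{claim} is false for every $N\geq2$.
\end{corollary}

\begin{proof}
Take $\epsilon=\ln1000$, $\delta=0.22$, $m=1500$, $n=Nm+1$ and $\beta=m/n$. Since $\Lambda(N,\delta)$ decreases with $N$,
\[
\Lambda(N,\delta)\leq\Lambda(2,0.22)<1.488<1.4985=\lambda.
\]
So the hypothesis of the claim holds. However, Theorem~\ref{thm:lower} requires $\delta\geq0.999^{1501}>0.222$.
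\end{proof}

\noindent\textbf{Remark.} The event $\{\tau_1=m+1\}$ is also impossible after a holder of $I_1$ is removed. Thus the claim still fails if only additions and removals count as neighbours. Nor is the failure confined to large $\epsilon$ or to a narrow margin, as Section~\ref{sec:num} shows.

The next result collects what we recover of the claim.

\begin{corollary}\label{cor:recover}
Claim~\ref{claim} is true as stated if either
\begin{enumerate}
\item[(a)] $\delta\leq(32N\ln(16N))^{-N/2}$, or
\item[(b)] $\epsilon\leq\frac12(2\pi N)^{-N/2}$.
\end{enumerate}
It is true for all parameters if $\Lambda$ is replaced by $2\pi N\Lambda$. It is false for every $N\geq 2$ if $\Lambda$ is replaced by $N\Lambda/16$.
\end{corollary}

\begin{proof}
Put $u=\delta^{-2/N}$, so that $\Lambda\geq u/(2\pi)$.

In case (a), $u\geq2B\ln B$ with $B=16N$. The function $x/\ln x$ increases for $x\geq e$, and $\ln(2B\ln B)\leq2\ln B$. Hence $u\geq B\ln u=32\ln(1/\delta)$. It follows that $\lambda\geq\frac{16}{\pi}\ln(1/\delta)\geq5\ln(1/\delta)$, and Theorem~\ref{thm:main} applies.

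Next, the inequality $e^x\geq ex$ at $x=2\lambda/(5N)$ gives
\[
e^{-\lambda/5}\leq(N/\lambda)^{N/2}.
\]
In case (b), we use $p\leq\epsilon$ and $\lambda\geq u/(2\pi)$ to obtain $2pe^{-\lambda/5}\leq2\epsilon(2\pi N)^{N/2}\delta\leq\delta$. If instead $\lambda\geq2\pi N\Lambda$, then $\lambda\geq Nu$ and $e^{-\lambda/5}\leq u^{-N/2}=\delta$. Theorem~\ref{thm:main} applies in both situations.

For the last assertion, take $\epsilon=\ln2$, $m=N$, $n=N^2+1$, $\beta=m/n$ and $\delta=2^{-N-2}$. Then
\[
2\pi\Lambda=4\max\{(4\pi)^{2/(N+1)},16^{1/N}\}<8\pi,
\]
so $\lambda=N/4>N\Lambda/16$. But $\delta<p^{m+1}$, so privacy fails by Theorem~\ref{thm:lower}.
\end{proof}

\section{Numerical Examples}\label{sec:num}
The figures below are evaluations of closed formulas for the pair of Theorem~\ref{thm:lower}. No simulation is involved.

\subsection{Effect of the Minimum Count}
We take $n=1000$, $N=30$, $\epsilon=0.1$ and $\delta=10^{-7}$, values that appear in the experiments of \cite{Yang}. Here $\Lambda<0.507$, so Claim~\ref{claim} asks for only $6$ holders per item. Table~\ref{tab} shows that $\delta$ must then exceed $0.028$. Even $m=33$, the largest possible value for this population, misses the target by three orders of magnitude. To reach $\delta=10^{-7}$ at this $\epsilon$, Theorem~\ref{thm:lower} requires $m\geq69$, while Theorem~\ref{thm:main} shows that $m\geq840$ is enough.

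\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
$m$ & $\lambda$ & Claimed $\delta$ & Lower bound $pq^{2m}$\\
\hline
$6$ & $>0.516$ & $10^{-7}$ & $>2.8\times10^{-2}$\\
$33$ & $>2.841$ & $10^{-7}$ & $>1.2\times10^{-4}$\\
\hline
\end{tabular}
\caption{Counterexamples with $n=1000$, $N=30$ and $\epsilon=0.1$}
\label{tab}
\end{table}

\subsection{Single Outputs}
The claim is not rescued by restricting \eqref{eq:dp} to sets $S$ with one element. Take $N=50$, $m=10$, $n=501$, $\epsilon=\ln20$ and $\delta=6\times10^{-12}$. Then $\Lambda<0.472<0.475=\lambda$. The full histogram of $D$ is output with probability $0.95^{501}>6.9\times10^{-12}$ under $D$, and never under $D'$.

\subsection{Higher Sampling Rates}\label{sec:higher}
Write $h=e^{-\epsilon/2}$. Theorem 3.2 of \cite{Yang} asserts $(\epsilon,\delta)$-DP at rate $p=1-e^{-z-\epsilon}$ provided that
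\[
\beta n\geq\frac{e^{z+\epsilon}}{2\pi(1-h)^2}\max\left\{\frac{(2\pi/\delta)^{\frac2{N+1}}}{(1+h)^2},\left(\frac{4\pi}{\delta}\right)^{\frac2N}\right\}
\]
and $1<e^z\leq1+n(1-\beta(N-1))(1-h)$. Take $N=30$, $m=10$, $n=301$, $\epsilon=\ln4$, $z=\ln2$ and $\delta=0.01$. In the first condition, the left side is $10$ and the right side is below $8.2$. The second condition reads $1<2\leq6.5$. Yet Theorem~\ref{thm:lower} requires $\delta\geq(7/8)^{11}>0.23$.

\section{Related Work}\label{sec:rel}

\noindent\textbf{Sampling privacy.}
Chaudhuri and Mishra \cite{CM} showed that a random sample is private with high probability under conditions that limit rare values. Li \textit{et al.} \cite{LQS} proved $(\epsilon,\delta)$-DP for sampling followed by the suppression of small counts, at rates $p\leq1-e^{-\epsilon}$. Gehrke \textit{et al.} \cite{GHLP} developed the general principle that, after sampling, a user is hidden by interchangeable users. The shortest earlier proof of this kind that we know is due to Bharadwaj and Cormode \cite[Theorem 1]{BC}. They compute the binomial likelihood ratio for one count, bound it in each direction, and apply the Chernoff--Hoeffding inequality.

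An exponentially small $\delta$ for addition and removal is therefore known, and we do not claim it as new. Because they suppress small counts, the mechanisms of \cite{LQS,BC} also handle rare items, which $\DPCS$ does not. A change of item, however, moves two counts, and applying a one-count guarantee twice gives $2\epsilon$ at rate $1-e^{-\epsilon}$. Identity \eqref{eq:key} handles both counts and both directions at once, with parameter $\epsilon$. We know of no earlier correction of Claim~\ref{claim}.

\noindent\textbf{Privacy by shuffling.}
Balle \textit{et al.} \cite[Theorem 3.1]{BBGN} treat two changing counts in shuffled randomized response by a ratio of multinomial probabilities, a union bound and two Chernoff bounds. Their general amplification theorem bounds $\delta$ through the expected positive part of a sum of independent variables \cite[Section 5]{BBGN}. Our step \eqref{eq:chain} is an analogue of that idea for sampling. Identity \eqref{eq:key} is a form of the standard size-bias identity for Bernoulli sums, and the estimate of $\varphi$ is the usual step in the proof of Bernstein's inequality. Our simplification lies in applying these tools to the unsampled records of the union of the two data sets.

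\section{Conclusion}\label{sec:con}
The privacy threshold stated in \cite{Yang} is incorrect for every domain with at least two items. For sampling at rate $p=1-e^{-\epsilon}$ with $m$ holders per item, the right guarantee has $\delta/p$ exponentially small in $mp(1-p)$, regardless of the number of items. It follows in a few lines from sampling the union of two neighbouring data sets, and two explicit events show that it is tight up to constants. The same proof covers higher sampling rates, and the guarantee carries over to the server's view in the secret-shared protocol.

\end{document}
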